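# Slack-Consistent Fair Learning: A Characterization and the Exact Worst-Case Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair learning procedure is *slack-consistent* if every individual's prediction moves in one direction as the fairness constraint is relaxed. Nachum and Jiang proved that optimal post-processing has this property for two groups, when bias is the difference of their positive rates or true positive rates. We extend their theorem to any number of groups and prove a converse. With three or more groups, optimal classifiers can always be chosen slack-consistently if and only if bias is a nondecreasing function of the largest rate minus the smallest. We also settle the two-group case, where the 80% rule already fails. No continuous bias measure works for equalized odds, or for group-blind classifiers with three or more groups. Finally, we find the accuracy that consistency costs under an arbitrary convex constraint. If the best classifier improves on the best constant by $\Delta$, and exact parity costs $\Gamma$, then the worst-case cost is exactly $\min\{\Gamma/2,\Delta/e\}$.

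## 1 INTRODUCTION

Group fairness criteria such as demographic parity, equal opportunity and equalized odds [4] ask that certain prediction rates agree across groups. They are usually enforced only up to a tolerance, or *slack*. A practitioner therefore chooses both a way to measure bias and an amount of bias to allow.

Optimal classifiers at a fixed slack are well studied. For two groups, Menon and Williamson [7] and Zeng et al. [13] describe them by a one-parameter family of threshold rules, even when the group is hidden from the classifier. For many groups, Xian, Yin and Zhao [10] reduce approximate demographic parity to a convex program in the group rates. Xian and Zhao [11] and Yang, Huang and Chang [12] describe optimal classifiers through Lagrange multipliers for further criteria, including equalized odds and ratio constraints.

Less is known about what happens to an individual when the slack changes. Hu and Chen [5] showed that tightening a constraint on a support vector machine can change individual outcomes erratically. Nachum and Jiang [8] introduced slack-consistency and showed that common methods violate it. Their main theorem [8, Theorem 3] is positive: randomized post-processing of a group-aware Bayes-optimal score (GABOS) is slack-consistent for two groups, under the absolute difference of positive rates or of true positive rates.

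We prove this theorem for any number of groups, and show that its way of measuring bias is essentially the only one for which it can hold. The converse assumes no convexity, smoothness or symmetry of the measure, and it allows any tie-breaking rule. For other convex constraints we give a slack-consistent voting procedure, bound its excess error, and prove a matching lower bound. To our knowledge, these results are new, with one exception: the positive result for two groups, including the group-blind case, is essentially contained in [7, 8, 13].

## 2 BACKGROUND

Let $(X,A,Y)$ consist of features, a group $A\in\{1,\dots,K\}$ with $K\ge2$, and a label $Y\in\{0,1\}$. A *dataset* is the empirical distribution of a finite sample, that is, a finitely supported distribution with rational probabilities.

A *group-aware* classifier observes $Z=(X,A)$, and a *group-blind* one observes $Z=X$. A classifier is a measurable function $f(Z)\in[0,1]$, the probability of predicting $1$. With the Bayes-optimal score $\eta(z)=P(Y=1\mid Z=z)$, its error is
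$$\mathcal L(f)=P(Y=1)+\mathbb E[(1-2\eta(Z))f(Z)].$$

The *rate* of group $k$ is $b_k(f)=\mathbb E[f(Z)\mid A=k,R]$. The event $R$ is the sure event for *demographic parity* and is $\{Y=1\}$ for *equal opportunity*. In both cases we write $\pi_k=P(A=k\mid R)$. For *equalized odds*, $b_k(f)\in[0,1]^2$ is the pair of false and true positive rates. All conditioning events are assumed to have positive probability.

A *bias measure* is a bounded, lower semicontinuous function $\mathcal B(b)\ge0$ that vanishes exactly when $b_1=\dots=b_K$. We write $\mathcal B(f)$ for $\mathcal B(b(f))$. Examples for scalar rates are:

- the *gap*, $\operatorname{gap}(b)=\max_k b_k-\min_k b_k$;
- the ratio measure $1-\min_k b_k/\max_k b_k$, set to $0$ at $b=0$, for which slack $0.2$ is the 80% rule;
- the deviation from the pooled rate, $\max_k|b_k-\sum_j\pi_jb_j|$, as in [1];
- the mutual information between prediction and group, given $R$.

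## 3 SLACK-CONSISTENCY

A family of classifiers $(f_\beta)_{\beta\ge0}$ is *feasible* if $\mathcal B(f_\beta)\le\beta$ for every $\beta$. It is *optimal* if each $f_\beta$ minimizes $\mathcal L$ subject to that constraint.

**Definition 1 (Slack-consistency [8]).** A family is slack-consistent if $\beta\mapsto f_\beta(z)$ is monotone for every individual $z$. The direction may depend on $z$.

**Definition 2 (Consistent bias measure).** A bias measure is *consistent* if every dataset has a family that is both optimal and slack-consistent.

In [8] the slack is positive. This makes no difference on a dataset, since the limit of an optimal slack-consistent family as $\beta\downarrow0$ is optimal at slack $0$.

**Theorem 1 (Characterization of consistent bias measures).** *For demographic parity and for equal opportunity:*

*(a) With $K=2$ and either group-aware or group-blind classifiers, $\mathcal B$ is consistent if and only if $\mathcal B(b)=\psi(b_1-b_2)$, where $\psi$ is nonincreasing on $[-1,0]$ and nondecreasing on $[0,1]$.*

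*(b) With $K\ge3$ and group-aware classifiers, $\mathcal B$ is consistent if and only if $\mathcal B(b)=\psi(\operatorname{gap}(b))$, where $\psi$ is nondecreasing.*

*(c) With $K\ge3$ and group-blind classifiers, no continuous bias measure is consistent.*

*For equalized odds:*

*(d) With any $K\ge2$ and either kind of classifier, no continuous bias measure is consistent.*

*The positive statements hold for every distribution. The negative statements in (a)–(c) hold even among datasets with one prescribed rational $\pi$, so they cover measures that depend on $\pi$.*

In particular, the ratio measure and mutual information fail for every $K\ge2$. Deviation from the pooled rate fails for every $K\ge3$.

The failure of the 80% rule is easy to see. Take two groups of equal size, each with a single feature value, with scores $0.95$ and $0$. Under demographic parity we maximize $0.9b_1-b_2$. The optimum is $(0,0)$ under exact parity, $(1,0.8)$ under the 80% rule, and $(1,0)$ without a constraint.

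Section 4 proves the negative parts of Theorem 1, and Section 5 proves the positive parts. Section 6 determines the cost of consistency when it conflicts with optimality.

## 4 MOST BIAS MEASURES ARE INCONSISTENT

### 4.1 Demographic Parity and Equal Opportunity

Call a set $C\subseteq[0,1]^K$ *regular* if it is closed, contains the diagonal, and has the following property. For all continuous convex $L_1,\dots,L_K:[0,1]\to\mathbb R$, the function $\sum_kL_k(b_k)$ has a minimizer $(t,\dots,t)$ over the diagonal, a minimizer $b$ over $C$, and a minimizer $m$ over $[0,1]^K$, such that
$$b_k\text{ lies between }t\text{ and }m_k\text{ for every }k.\tag{1}$$
Throughout, "between" includes the endpoints.

**Lemma 1.** *If $\mathcal B$ is consistent on datasets with a given rational $\pi$, for either kind of classifier, then every sublevel set $C=\{\mathcal B\le\beta\}$ with $\beta\ge0$ is regular.*

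*Proof.* Suppose first that each $L_k$ is piecewise linear, with rational breakpoints and strictly increasing rational slopes. Fix a small rational $\theta>0$. For each piece of $L_k$, of length $\lambda$ and slope $s$, create a feature value that occurs only in group $k$.

- For demographic parity, give it mass $\pi_k\lambda$ and score $(1-\theta s/\pi_k)/2$.
- For equal opportunity, give it mass $\pi_k\lambda$ with label $1$ and mass $(\pi_k+\theta s)\lambda$ with label $0$. Then normalize the total mass.

The features reveal the group, so the two kinds of classifier coincide. Accepting this feature value adds $\lambda$ to $b_k$ and $\theta's\lambda$ to the error, for a common constant $\theta'>0$. Hence
$$\mathcal L(f)\ge\text{const}+\theta'\sum_kL_k(b_k(f)),$$
with equality exactly when $f$ fills the pieces of each group from left to right. Every optimal classifier therefore has this form, and its rates minimize $\sum_kL_k$ over the feasible set.

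Take an optimal slack-consistent family. Let $(t,\dots,t)$, $b$ and $m$ be its rates at slacks $0$, $\beta$ and $\beta'>\max\{\beta,\sup\mathcal B\}$. If $b_k$ exceeded both $t$ and $m_k$, some member of group $k$ would have a larger prediction at $\beta$ than at both other slacks. The same argument applies if $b_k$ is below both. This proves (1).

Up to additive constants, general $L_k$ are uniform limits of such functions. A convergent subsequence of the corresponding triples $(t,b,m)$ gives minimizers satisfying (1). ∎

**Theorem 2 (Regular sets are gap constraints).** *If $K=2$, a regular set has the form $\{-\alpha'\le b_1-b_2\le\alpha\}$ with $\alpha,\alpha'\ge0$. If $K\ge3$, it has the form $\{\operatorname{gap}(b)\le\alpha\}$.*

*Proof.* Let $C$ be regular. We prove three claims.

**Claim 1:** If $x\in C$, $i$ is an index, and $y_k$ lies between $x_i$ and $x_k$ for every $k$, then $y\in C$. We call this *shrinking toward coordinate $i$*.

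*Proof:* Let $0<\epsilon<1$, and let $J_k$ be the interval with endpoints $x_k$ and $y_k$. Take
$$L_i(s)=2K|s-x_i|,\qquad L_k(s)=\operatorname{dist}(s,J_k)+\epsilon|s-y_k|\quad(k\ne i).$$
The unique minimizer over the cube is $y$. Each $L_k$ with $k\ne i$ is 2-Lipschitz, so the unique minimizer over the diagonal has $t=x_i$.

Let $b\in C$ be given by (1). Then $b_i=y_i$. For $k\neq i$, the numbers $x_i,b_k,y_k,x_k$ are in monotone order, so $\operatorname{dist}(b_k,J_k)=|b_k-y_k|$. Therefore
$$\|b-y\|_1\le\sum_kL_k(b_k)\le\sum_kL_k(x_k)\le\epsilon K.$$
Since $C$ is closed, $y\in C$.

**Claim 2:** If $K=2$, membership in $C$ depends only on $b_1-b_2$.

*Proof:* Let $d(y)$ be the $\ell_1$ distance from $y$ to $C$. Fix $y$ with $y_1>y_2$, and take $L_1(s)=(1+\epsilon)|s-y_1|$ and $L_2(s)=|s-y_2|$. Then $t=y_1$ and $m=y$.

By (1), some minimizer over $C$ is $(y_1,y_2+s)$ with $0\le s\le y_1-y_2$. Its loss is $s$, so $d(y)\le s\le(1+\epsilon)d(y)$. Letting $\epsilon\to0$ gives $(y_1,y_2+d(y))\in C$. Exchanging the two weights gives $(y_1-d(y),y_2)\in C$.

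It follows that, for $0\le h\le y_1-y_2$,
$$d(y_1,y_2+h)=\max\{d(y)-h,0\}=d(y_1-h,y_2).\tag{2}$$
For $h\le d(y)$, the two points just found give the upper bounds, and the triangle inequality gives the lower bounds. For $h>d(y)$, both points in (2) belong to $C$ by Claim 1.

Now let $x_1\ge x_2$ and $0<h\le1-x_1$. Applying (2) to $y=(x_1+h,x_2)$ gives $d(x_1+h,x_2+h)=d(x)$. The case $x_1\le x_2$ is symmetric, and the claim follows.

By Claim 1, the allowed differences form an interval containing $0$, and this interval is closed. This settles $K=2$.

**Claim 3:** If $K\ge3$ and $x\in C$, then $[l,u]^K\subseteq C$, where $l=\min_kx_k$ and $u=\max_kx_k$.

*Proof:* Assume $l<u$. Call an ordered pair $(i,j)$ *good* if some point of $C\cap[l,u]^K$ has $i$th coordinate $l$ and $j$th coordinate $u$. By Claim 1, any other coordinate of that point can be lowered toward $l$ or raised toward $u$. Thus $C$ contains every point of $[l,u]^K$ with those two coordinates.

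In particular, either entry of a good pair can be replaced by a third index. These moves connect all ordered pairs of distinct indices when $K\ge3$. The point $x$ supplies one good pair, so all pairs are good.

Given $y\in[l,u]^K$, choose distinct $i,j,k$ with $y_i\le y_k\le y_j$. Replacing $y_i$ by $l$ and $y_j$ by $u$ gives a point of $C$. Shrinking it toward coordinate $k$ gives $y$. This proves the claim.

Finally, let $K\ge3$ and let $C'$ be the projection of $C$ onto the first two coordinates. Taking $L_k=0$ for $k\ge3$ shows that $C'$ is regular. By Claim 3, $x\in C$ if and only if $(\max_kx_k,\min_kx_k)\in C'$. The case $K=2$ completes the proof. ∎

Apply Lemma 1 and Theorem 2 with $\beta=\mathcal B(y)$. For $K\ge3$ they give $\mathcal B(x)\le\mathcal B(y)$ whenever $\operatorname{gap}(x)\le\operatorname{gap}(y)$. For $K=2$ they give the same inequality whenever $x_1-x_2$ lies between $0$ and $y_1-y_2$. This proves necessity in Theorem 1(a) and (b).

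### 4.2 Group-Blind Classifiers

The next lemma lets us prescribe the objective and the rate differences. We use it again for the lower bounds of Section 6.

**Lemma 2.** *Let $T$ be finite, and let $\gamma:T\to\mathbb Q$ satisfy $\sum_x|\gamma(x)|<1$. Let $\phi_1,\dots,\phi_K$ be rational linear forms on $\mathbb R^T$ that vanish on constants. For demographic parity or equal opportunity, and any positive rational $\pi$, there are a dataset with feature set $T$ and a number $\theta>0$ such that every group-blind $f$ satisfies*
$$\mathcal L(0)-\mathcal L(f)=\sum_x\gamma(x)f(x),\qquad b_k(f)-b_j(f)=\theta\,(\phi_k(f)-\phi_j(f)).$$
*For equalized odds, separate forms can be prescribed for the two rates, with the same $\theta$.*

*Proof.* Give $X$ a rational distribution $\mu$ with $\mu>|\gamma|$ pointwise, and put $\eta=(1+\gamma/\mu)/2$. The law $\nu$ of $X$ given $R$ is then positive everywhere. Identify each form with its coefficient vector, and let $\bar\phi=\sum_j\pi_j\phi_j$.

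On $R$, assign an individual with feature $x$ to group $k$ with probability
$$\pi_k\bigl(1+\theta(\phi_k-\bar\phi)(x)/\nu(x)\bigr).$$
Off $R$, use probability $\pi_k$. These are valid probabilities for small rational $\theta$. We get $P(A=k\mid R)=\pi_k$, and the law of $X$ given $A=k$ and $R$ is $\nu+\theta(\phi_k-\bar\phi)$. For equalized odds, apply the formula separately on $\{Y=0\}$ and $\{Y=1\}$. ∎

**Theorem 3 (Inconsistency without group membership).** *For demographic parity or equal opportunity with $K\ge3$, no continuous bias measure is consistent for group-blind classifiers.*

*Proof.* By Section 4.1, a consistent measure must be $\psi(\operatorname{gap})$ with $\psi$ nondecreasing. Apply Lemma 2 with $T=\{z_-,z,z_+\}$, $\gamma=(-3,-1,2)/7$, and
$$\phi_1(f)=f(z)-f(z_-),\qquad\phi_2(f)=f(z_+)-f(z),\qquad\phi_k=0\quad(k\ge3).$$
At slack $0$ the classifier must be constant, and the unique optimum is $0$. The unconstrained optimum also has $f(z)=0$.

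The function $\psi$ is continuous and vanishes only at $0$. So for small $\beta>0$ the constraint is $\operatorname{gap}\le\theta r$ for some $r\in(0,1/2]$. A feasible classifier with $f(z)=0$ has $f(z_+)\le r$, and improves on the constant $0$ by at most $2r/7$. The classifier $(0,r,2r)$ is feasible and improves on it by $3r/7$. Every optimum at this slack therefore has $f(z)>0$, which rules out monotonicity. ∎

### 4.3 Equalized Odds

**Theorem 4 (Inconsistency of equalized odds).** *For $K\ge2$, no continuous bias measure for equalized odds is consistent, for either kind of classifier.*

*Proof.* Take small rational $\epsilon,\delta>0$ and $K$ groups of equal size with disjoint feature sets. Group 1 has one feature value, with score $\frac12-\epsilon$. Every other group has two equally likely values, with scores $\frac12\pm\delta$. On those groups the Bayes rule has rates $r_\delta=(\frac12-\delta,\frac12+\delta)$.

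If group 1 receives prediction $t$, its rates are $(t,t)$. Under exact parity all groups have these rates. The other groups then have error $\frac12$ regardless of $t$, so the optimum has $t=0$. The unconstrained optimum also has $t=0$. If $\mathcal B$ is consistent, there is thus an optimum with $t=0$ at the slack
$$\beta=\mathcal B\bigl((\tfrac12,\tfrac12),r_\delta,\dots,r_\delta\bigr).$$

At this slack it is feasible to use $t=\frac12$ in group 1 and the Bayes rule elsewhere, which exceeds the Bayes error by $\epsilon/K$. Hence, as $\epsilon\to0$ with $\delta$ fixed, the optimum with $t=0$ converges to the Bayes rule on groups $2,\dots,K$. Its feasibility gives
$$\mathcal B\bigl((0,0),r_\delta,\dots,r_\delta\bigr)\le\mathcal B\bigl((\tfrac12,\tfrac12),r_\delta,\dots,r_\delta\bigr).$$
As $\delta\to0$, the right side tends to $0$ and the left side has a positive limit. This is a contradiction. ∎

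## 5 POST-PROCESSING WITH ANY NUMBER OF GROUPS

In this section the distribution is arbitrary. We use the Neyman–Pearson lemma [6] in the following standard form.

**Lemma 3 (Nested threshold rules).** *Let $\nu$ be a finite measure and $r$ a real $\nu$-integrable function. For $t$ between $0$ and the total mass of $\nu$, there are $[0,1]$-valued functions $g_t$, pointwise nondecreasing in $t$, such that $g_t$ minimizes $\int rg\,d\nu$ among $[0,1]$-valued $g$ with $\int g\,d\nu=t$. The minimum is continuous and convex in $t$.*

Here $g_t$ accepts points in increasing order of $r$, randomizing uniformly within ties. The minimum is the integral over $[0,t]$ of the quantile function of $r$.

Let classifiers be group-aware, and let $\nu_k$ be the law of $Z$ given $A=k$ and $R$. For equal opportunity we predict $0$ where $\eta=0$, which changes no rate and cannot increase the error. Then $\mathcal L(f)=P(Y=1)+\sum_k\int r_kf\,d\nu_k$, where
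$$r_k=P(A=k)(1-2\eta)\qquad\text{or}\qquad r_k=P(A=k,Y=1)(1/\eta-2)$$
for demographic parity and equal opportunity, respectively.

Lemma 3 gives rules $g_{k,t}$ of rate $t$ and continuous convex functions $L_k(t)=\int r_kg_{k,t}\,d\nu_k$. Each $r_k$ decreases with $\eta$, so these rules are randomized thresholds of the GABOS function. The least error at rates $b$ is $P(Y=1)+\sum_kL_k(b_k)$. Reductions of this kind appear in [8, 10].

Write $\operatorname{clip}(m;l,u)$ for the point of $[l,u]$ nearest to $m$.

> **Algorithm 1: Post-processing with a common window.**
>
> **Inputs:** A slack $\beta\in[0,1]$ (larger slacks are replaced by $1$), the functions $L_k$ and the rules $g_{k,t}$.
>
> - For each group, find the largest minimizer $m_k$ of $L_k$.
> - Find the largest $l_\beta\in[0,1-\beta]$ that minimizes $\sum_kL_k(\operatorname{clip}(m_k;l,l+\beta))$ over $l$. Put $u_\beta=l_\beta+\beta$.
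> - Use the rule $g_{k,b_k(\beta)}$ on group $k$, where $b_k(\beta)=\operatorname{clip}(m_k;l_\beta,u_\beta)$.

**Theorem 5 (Consistency for any number of groups).** *For demographic parity or equal opportunity, with bias measured by the gap, Algorithm 1 is optimal and slack-consistent. Moreover, $|b_k(p)-b_k(q)|\le|p-q|$ for every group $k$ and all slacks $p,q$.*

*Proof.* A rate vector has gap at most $\beta$ exactly when its entries lie in some window $[l,l+\beta]\subseteq[0,1]$. On a given window, clipping $m_k$ minimizes $L_k$. This proves optimality.

Define
$$F(l)=\sum_kL_k(\max\{m_k,l\}),\qquad H(u)=\sum_kL_k(\min\{m_k,u\}).$$
Both are convex, because $m_k$ minimizes $L_k$. The loss of a window $[l,u]$ is $F(l)+H(u)-\sum_kL_k(m_k)$.

Fix $0\le p<q\le1$. We show that the two chosen windows are nested, by an exchange argument of the kind used in monotone comparative statics [9].

**Claim 1:** $l_q\le l_p$.

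*Proof:* Suppose $l_q>l_p$. The windows $[l_q,l_q+p]$ and $[l_p,l_p+q]$ lie in $[0,1]$, and they have the same pair of left endpoints as the chosen windows. Their right endpoints lie in $[u_p,u_q]$ and sum to $u_p+u_q$. By convexity of $H$, their total loss is at most that of the chosen windows. Both are therefore optimal for their widths. The first contradicts the maximality of $l_p$.

**Claim 2:** $u_q\ge u_p$.

*Proof:* Suppose $u_q<u_p$, and consider $[u_q-p,u_q]$ and $[u_p-q,u_p]$. The pair of right endpoints is unchanged. The left endpoints lie in $[l_q,l_p]$ and sum to $l_q+l_p$. By convexity of $F$, both windows are optimal for their widths. Since $u_p-q>l_q$, the second contradicts the maximality of $l_q$.

All windows thus contain the point $l_0=u_0$. If $m_k\ge l_0$, then $b_k(\beta)=\min\{m_k,u_\beta\}$ is nondecreasing. Otherwise $b_k(\beta)=\max\{m_k,l_\beta\}$ is nonincreasing. The rules $g_{k,t}$ are nested, so every prediction is monotone in $\beta$.

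Finally, $l_p-l_q$ and $u_q-u_p$ are nonnegative and sum to $q-p$. This gives the Lipschitz bound. ∎

If $\mathcal B=\psi(\operatorname{gap})$ with $\psi$ nondecreasing, its sublevel sets are $\{\operatorname{gap}\le\alpha(\beta)\}$ with $\alpha$ nondecreasing. Running Algorithm 1 at slack $\alpha(\beta)$ proves sufficiency in Theorem 1(b).

**Remark (Tie-breaking).** The procedure of [8] prefers the lowest bias and then the lowest thresholds. It is recovered by running Algorithm 1 at slack $\min\{\beta,\beta^*\}$, where $\beta^*$ is the least gap of an unconstrained optimum. Indeed, for $\beta\le\beta^*$, convexity forces every optimum to have gap exactly $\beta$. Also, taking largest minimizers yields the coordinatewise largest optimal rates. So Theorem 5 contains [8, Theorem 3].

For completeness we prove sufficiency in Theorem 1(a), using the Neyman–Pearson approach of [13].

**Theorem 6 (Consistency for two groups).** *Every measure of the form in Theorem 1(a) has an optimal slack-consistent family, for every distribution and either kind of classifier.*

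*Proof.* Write $D(f)=b_1(f)-b_2(f)=\mathbb E[w(Z)f(Z)]$, where
$$w(Z)=\frac{P(A=1,R\mid Z)}{P(A=1,R)}-\frac{P(A=2,R\mid Z)}{P(A=2,R)}.$$
The constraint is $-\alpha'(\beta)\le D(f)\le\alpha(\beta)$, with $\alpha,\alpha'$ nonnegative and nondecreasing. Let $f^*=\mathbf 1[\eta>\frac12]$. By symmetry, assume $D(f^*)\ge0$.

Put $S=\{(2f^*-1)w>0\}$ and $d\nu=|w|\mathbf 1_S\,dP$, and let $r=|1-2\eta|/|w|$ on $S$. For any classifier $f$, the function $g=|f-f^*|$ satisfies
$$\mathcal L(f)-\mathcal L(f^*)\ge\int rg\,d\nu,\qquad D(f)\ge D(f^*)-\int g\,d\nu.$$
Both are equalities if $g$ vanishes off $S$. Taking $f=0$ shows that $\nu$ has mass at least $D(f^*)$.

Feasibility forces $\int g\,d\nu\ge t(\beta)$, where $t(\beta)=\max\{D(f^*)-\alpha(\beta),0\}$. Take $g_t$ from Lemma 3, extended by zero off $S$, and let $f_\beta=|f^*-g_{t(\beta)}|$. Then $D(f_\beta)=\min\{D(f^*),\alpha(\beta)\}$, so $f_\beta$ is feasible. It is optimal because $r\ge0$ makes the minimum in Lemma 3 nondecreasing in $t$. It is slack-consistent because the $g_t$ are nested. ∎

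This completes the proof of Theorem 1.

## 6 THE PRICE OF SLACK-CONSISTENCY

When a measure is inconsistent, we may insist on slack-consistency and give up some accuracy. We now ask how much is necessary.

Fix a dataset. Let $\mathcal F$ be a convex set of classifiers that contains the constants $0$ and $1$ and is closed in the topology of pointwise convergence. It may consist of all classifiers, or of mixtures over a model class as in [1].

Let $\mathcal B(f)\in[0,\infty)$ be any lower semicontinuous function of the predictions on the dataset that has convex sublevel sets and vanishes on both constants. This covers the ratio measure, the usual relaxation of equalized odds, group-blind classifiers and overlapping groups.

Define the *gain* $G(f)=\min\{\mathcal L(0),\mathcal L(1)\}-\mathcal L(f)$, and put
$$v(\beta)=\max\{G(f):f\in\mathcal F,\ \mathcal B(f)\le\beta\},\qquad\Delta=\max_{f\in\mathcal F}G(f),\qquad\Gamma=\Delta-v(0).$$
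Thus $\Gamma$ is the cost of exact fairness, and $0\le\Gamma\le\Delta\le\frac12$. The *excess error* of a feasible family is $\sup_\beta\,(v(\beta)-G(f_\beta))$. The *price* of the instance is the infimum of the excess error over feasible slack-consistent families in $\mathcal F$.

The infimum is attained. For each $\rho$, the feasible slack-consistent families with excess error at most $\rho$ form a closed subset of the compact space $\mathcal F^{[0,\infty)}$.

> **Algorithm 2: Voting with gradual activation.**
>
> **Inputs:** A slack $\beta\ge0$ and an integer $n\ge2$.
>
> - Let $c\in\{0,1\}$ be a constant of least error. Put $s_i=\Delta(1-1/n)^{n-i}$ for $0\le i\le n$.
> - For $1\le i\le n$, fix $h_i\in\mathcal F$ of least bias subject to $G(h_i)\ge s_i$. These choices do not depend on $\beta$.
> - Let voter $i$ use $h_i$ if $\mathcal B(h_i)\le\beta$, and $c$ otherwise. Return the average of the $n$ voters.

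The geometric spacing is a discrete form of the log-uniform randomization in Bergemann and Schlag's work on minimax-regret pricing [2, 3], where the constant $1/e$ also arises.

**Theorem 7 (Upper bound on the price).** *Algorithm 2 is feasible and slack-consistent, and has excess error at most $\Delta/e+\Delta/n$. Every instance has price at most*
$$\min\{\Gamma/2,\ \Delta/e\}\le\frac1{2e}.$$

*Proof.* Every voter has bias at most $\beta$, so their average does too. As $\beta$ grows, voters switch from $c$ to $h_i$. Predictions can only rise if $c=0$, and can only fall if $c=1$.

Voter $i$ is active exactly when $s_i\le v(\beta)$. Suppose $j$ voters are active. Since $s_i-s_{i-1}=s_i/n$,
$$G(f_\beta)\ge\sum_{i=1}^j\frac{s_i}{n}=s_j-s_0,\qquad v(\beta)\le s_j+\frac\Delta n.$$
As $s_0\le\Delta/e$, this proves the first statement. Letting $n\to\infty$ bounds the price by $\Delta/e$.

For the other bound, let $h$ have least bias subject to $G(h)\ge v(0)+\Gamma/2$. Use a fixed optimum for slack $0$ while $\beta<\mathcal B(h)$, and use $h$ afterwards. A family that switches once is slack-consistent. Its excess error is at most $\Gamma/2$ on both sides of the switch. ∎

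**Theorem 8 (The upper bound is exact).** *Let $\mathcal F$ consist of all group-blind classifiers, and let $\epsilon>0$.*

*(a) Consider demographic parity or equal opportunity, with the gap as bias. For all rational $0<\Gamma\le\Delta<\frac12$, some dataset with these values of $\Gamma$ and $\Delta$ has price at least $\min\{\Gamma/2,\Delta/e\}-\epsilon$. In particular, the supremum of the price over all $K$ and all datasets is $1/(2e)$.*

*(b) For the same criteria and $K=3$, some dataset with $\Delta>0$ has price at least $(1/e-\epsilon)\Delta$. This also holds for equalized odds with $K=2$, when bias is the larger of the two absolute rate differences.*

The proof is in Appendix B. By Theorems 6–8, the worst-case ratio of price to $\Delta$ for group-blind classifiers under the gap is $0$ with two groups and $1/e$ with three.

## 7 DISCUSSION

Bias measures that define the same notion of exact fairness can behave very differently once slack is allowed. For demographic parity and equal opportunity, requiring both optimality and slack-consistency singles out the gap. The resulting rule is also easy to explain: all group rates lie in one window, and the window only widens as the slack grows.

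Our results concern randomized predictions on a given dataset or distribution. Randomization cannot be dropped in general, by [8, Theorem 2]. The datasets in Theorem 8(a) have many groups, and those in Theorem 8(b) have small $\Delta$. For group-aware classifiers under the ratio measure or equalized odds, Theorem 7 gives an upper bound, but we have not determined the exact worst-case price.

## A A Supporting Inequality

The next lemma adapts the equal-revenue calculation from minimax-regret pricing [2, 3].

**Lemma 4.** *Let $0\le a_0<\dots<a_n$ have consecutive differences at most $\delta$. Let $\sigma_0,\dots,\sigma_n\ge0$ have sum at most $1$, and suppose $\sum_{i\le j}a_i\sigma_i\ge a_j-\rho$ for every $j$. Then $\rho+\delta\ge s\ln(a_n/s)$ for every positive $s\in[a_0,a_n]$.*

*Proof.* The function $S(t)=\sum_{i:\,a_i\le t}a_i\sigma_i$ is at least $t-\delta-\rho$ on $[a_0,a_n]$. Let $\lambda$ be the measure with density $t^{-2}$ on $[s,a_n]$ and an atom of mass $1/a_n$ at $a_n$. Then $\lambda([a,a_n])=1/\max\{a,s\}$ for $a\le a_n$. Hence
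$$1\ge\sum_i\sigma_i\ge\int S\,d\lambda\ge\ln\frac{a_n}{s}+1-\frac{\rho+\delta}{s}.\qquad∎$$

## B Proof of Theorem 8

### B.1 Part (a)

Fix $n\ge1$, and let $a_j=\Delta-\Gamma+j\Gamma/n$ for $0\le j\le n$. Let $Q=[0,1]^{n+1}$, with coordinates $x_0,\dots,x_n$. Let $V_j$ be the space of affine functions of $x_0,\dots,x_j$.

**The datasets.** Let $T\subset Q$ be a finite set of rational points that contains all vertices and the point $q=(a_0,\dots,a_n)/\Delta$. An affine function is determined by its values on $T$. It takes values in $[0,1]$ on $T$ if and only if it does so on $Q$.

For each $j$, choose a finite set $\Phi_j$ of rational linear forms on $\mathbb R^T$ whose common kernel is $V_j$. These forms vanish on constants. Let $M$ be a large integer. Apply Lemma 2 with one group for the zero form, and one group for each form $M^j\phi$ with $\phi\in\Phi_j$. Take $\gamma(q)=\Delta$, $\gamma(\mathbf 0)=-\Delta$, and $\gamma=0$ elsewhere.

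The two constants have equal error, so $G(f)=\Delta(f(q)-f(\mathbf 0))$. The largest gain is $\Delta$. An affine function with slopes $w_i$ has gain $\sum_ia_iw_i$. If it takes values in $[0,1]$, then $\sum_i|w_i|\le1$. Therefore
$$G(f)\le a_j\quad\text{for every classifier }f\in V_j,\tag{3}$$
with equality for $f=x_j$. Exact parity is equivalent to $f\in V_0$. Thus $v(0)=a_0$, and the dataset has the prescribed $\Gamma$ and $\Delta$.

Suppose that all these datasets, for every $T$ and $M$, have price at most $\rho$.

**Claim 1:** There are classifiers $f_j\in V_j$, $0\le j\le n$, with $G(f_j)\ge a_j-\rho$, such that $f_0(x),\dots,f_n(x)$ is monotone for every $x\in Q$.

*Proof:* Fix $T$, and consider the slacks $\beta_0=0$ and $\beta_j=\theta M^{j-1/2}$ for $j\ge1$. For $j\ge1$, the classifier $x_j$ is annihilated by every $\Phi_i$ with $i\ge j$, so its gap is $\theta\cdot O(M^{j-1})$. Hence $v(\beta_j)\ge a_j$ for all $j$ when $M$ is large.

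Conversely, every classifier feasible at $\beta_j$ has $|\phi(f)|\le M^{-1/2}$ for all $\phi\in\Phi_j$. Evaluate a feasible slack-consistent family of excess error at most $\rho$ at these slacks, and let $M\to\infty$ along a convergent subsequence. The limits satisfy the claim, with monotonicity on $T$.

Now let $T$ increase to the set of all rational points of $Q$. Affine classifiers form a compact set, so we may take another convergent subsequence. The limit is monotone at every rational point, and by continuity at every point of $Q$. This proves the claim.

Put $d_j=f_j-f_{j-1}\in V_j$ for $1\le j\le n$. Monotonicity gives $d_id_j\ge0$ on $Q$ for all such $i,j$.

**Claim 2:** If some $d_i$ takes both signs on $Q$, then $\rho\ge\Gamma/2-\Gamma/(2n)$.

*Proof:* The zero set of $d_i$ is a hyperplane that meets the interior of $Q$. Within $Q$, every $d_j$ is nonnegative on one side of it and nonpositive on the other. So $d_j$ vanishes on a relatively open part of the hyperplane, and is a scalar multiple of $d_i$.

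Let $j$ be the first index with $d_j\ne0$. Then $f_{j-1}=f_0\in V_0$. All increments are multiples of $d_j$, so $f_n\in V_j$. By (3), $\rho\ge a_{j-1}-a_0$ and $\rho\ge a_n-a_j$. Adding these inequalities proves the claim.

**Claim 3:** If no $d_i$ takes both signs, then $\rho\ge\min\{\Gamma/2,\Delta/e\}-\Gamma/n$.

*Proof:* A nonzero affine function of one sign on $Q$ has no zero in the interior. Since $d_id_j\ge0$, the increments are all nonnegative or all nonpositive. In the second case, replace each $f_j(x)$ by $1-f_j(\mathbf 1-x)$, which preserves slopes and hence gains. We may thus assume that all increments are nonnegative.

Put $d_0=f_0$ and $\sigma_j=d_j(\mathbf 1)\ge0$. Then $\sum_{j=0}^n\sigma_j=f_n(\mathbf 1)\le1$.

Let $w_i$ be the slopes of $d_j$. Evaluating $d_j\ge0$ at the vertex that has $x_i=0$ exactly when $w_i>0$ gives $\sum_i\max\{w_i,0\}\le\sigma_j$. Since $d_j\in V_j$, it follows that $G(d_j)\le a_j\sigma_j$. Summing,
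$$\sum_{i\le j}a_i\sigma_i\ge G(f_j)\ge a_j-\rho.$$

Apply Lemma 4 with $\delta=\Gamma/n$. If $a_0\le\Delta/e$, take $s=\Delta/e$, which gives $\rho+\delta\ge\Delta/e$. Otherwise take $s=a_0$, which gives
$$\rho+\delta\ge a_0\ln(\Delta/a_0)\ge(\Delta-a_0)/2=\Gamma/2.$$
The second inequality holds because $y\ln(1/y)-(1-y)/2$ is concave and is nonnegative at $y=1/e$ and $y=1$. This proves the claim.

Taking $n>\Gamma/\epsilon$ completes the proof of (a). ∎

### B.2 Part (b)

Fix $n\ge1$, let $M$ be a large integer, and let $T=\{z_-,z_+,z_1,\dots,z_n\}$. For a small rational $\kappa>0$, use Lemma 2 to obtain
$$\mathcal L(0)-\mathcal L(f)=\kappa\Bigl(f(z_+)-\sum_{i=1}^n\bigl(1-\tfrac in\bigr)f(z_i)-M^{n+2}f(z_-)\Bigr).$$
The better constant is $0$, so this expression is $G(f)$, and $\Delta=\kappa$. Use the forms
$$\phi_1(f)=\sum_iM^i\bigl(f(z_i)-f(z_-)\bigr),$$
$$\phi_2(f)=M^{n+1}\Bigl(f(z_+)-f(z_-)-\sum_i\bigl(f(z_i)-f(z_-)\bigr)\Bigr).$$
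For three groups, take $\phi_3=0$. For equalized odds, make the two rate differences $\theta\phi_1$ and $\theta\phi_2$. In both settings $\mathcal B(f)\ge\theta\max\{|\phi_1(f)|,|\phi_2(f)|\}$, with equality when $\phi_2(f)=0$.

Let $\beta_0=0$ and $\beta_j=\theta M^j$ for $1\le j\le n$. For $j\geq1$, the indicator of $\{z_+,z_j\}$ is feasible at $\beta_j$. Hence $v(\beta_j)\ge\kappa j/n$ for all $j\ge0$.

Suppose that the price is at most $\rho\Delta$ for all large $M$, where $0\le\rho\le1$. Let $f_j$ be the classifier at slack $\beta_j$ in a family attaining the price. Since $G(f_j)\ge-\kappa$, we have $f_j(z_-)\le2M^{-n-2}$. Feasibility then gives
$$\sum_iM^if_j(z_i)\le M^j+\frac{2n}{M^2},\qquad\Bigl|f_j(z_+)-\sum_if_j(z_i)\Bigr|\le\frac1M+\frac{2n}{M^{n+2}}.$$

Pass to a convergent subsequence as $M\to\infty$, and keep the name $f_j$ for the limits. They satisfy $f_j(z_i)=0$ for $i>j$ and $f_j(z_+)=\sum_if_j(z_i)$. Each sequence $j\mapsto f_j(z_i)$ is monotone, nonnegative and starts at $0$, so it is nondecreasing.

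Put $\sigma_0=0$ and $\sigma_i=f_n(z_i)$ for $i\ge1$. Then $\sum_i\sigma_i=f_n(z_+)\le1$. Dropping the nonpositive last term of the gain before taking the limit, we get
$$\frac jn-\rho\le\sum_{i=1}^{j}\frac in\,f_j(z_i)\le\sum_{i=0}^{j}\frac in\,\sigma_i.$$
Lemma 4, with $a_j=j/n$ and $s=1/e$, gives $\rho\ge1/e-1/n$. Taking $n>1/\epsilon$ completes the proof. ∎
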